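\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}

\title{Competitive Insurance Menu Design\\ when the Whole Loss Distribution Is Private}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

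\begin{abstract}
This paper analyzes competitive insurance markets in which a customer's private information is his whole loss distribution. The possible distributions form an arbitrary dominated family, which need not be ordered or finite-dimensional. We treat compound Poisson claims under mean--variance or exponential utility, and the one-period expected-utility model with state-contingent transfers. Insurers are risk neutral, contracts are exclusive, and the risk attitude is at first common and known. Among truthful menus that lose money on no type, one is best for all types, and it charges every customer exactly the expected-value premium of his true distribution. Under a boundedness condition that holds whenever losses are bounded, and for every population with full support, it is essentially the only truthful menu that avoids an aggregate loss and admits no riskless entry. For convex families, its value solves a shortest-path problem. When only an upper bound on the full-information premium is known, the equilibrium is an explicit one-parameter family of contracts. For closed convex families, also closed under thinning in the Poisson model, a customer goes uninsured exactly when the family contains a specific curve of exponential tilts of his distribution. Finally, under mean--variance or one-period expected utility with zero loading, the explicit menu built for the least risk-averse customers remains best among menus that lose money on no type when risk aversion is private too.
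\end{abstract}

\section{Introduction}

What a policyholder knows about his own risk is rarely a single number. One driver has frequent small accidents and another has rare large ones. Which of them is the worse risk depends on the contract they hold. The theory of insurance under adverse selection has nevertheless been built mainly on types that can be ranked.

\citet{RS76} identified the candidate competitive outcome with two accident probabilities: each type breaks even, and the better type accepts partial coverage. \citet{Riley79} and \citet{EF87} supported this outcome as a reactive equilibrium for ordered types, and \citet{MT92} described it as the best incentive-compatible allocation that is profitable type by type. \citet{Engers87} and \citet{GSW10} allow rich screening instruments but keep a ranking of the types. Random severities and multiple perils have been studied with two types; see \citet{YB97} and \citet{CS11}.

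Less is known without a ranking. \citet{QR85} and \citet{He09} construct separating equilibria in particular finite-dimensional signalling models. \citet{AG17} prove that a competitive equilibrium exists under general heterogeneity, but their theory does not provide uniqueness or a formula. When both risk and risk aversion are hidden, pooling and positive profits can occur; see \citet{Smart00}, \citet{LV20} and \citet{FGM23}. Under dual utility, \citet{GMSZ23} solve a monopoly problem with random losses and ordered types, and \citet{AnG26} characterize implementability on arbitrary type spaces, without a break-even requirement.

Our starting point is \citet{HL26}, who build on \citet{HLL26}. Their customer has compound Poisson claims and reports a loss distribution, from which the insurer computes an expected-value premium. For a stochastically ordered one-parameter family and excess-of-loss coverage, they find that truth-telling forces the loading to fall with risk. They place their Stackelberg market between monopoly and competition, and they leave open both multidimensional private information and other preferences. Their formulation raises a basic question. \emph{Can a premium principle with one fixed loading be applied to every customer's true loss distribution, when that distribution is entirely private?} If the loading is the insurer's expense, this asks for the Rothschild--Stiglitz outcome with arbitrary risks.

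We answer the question by letting insurers choose the shape of each contract on the menu. The analysis covers the compound Poisson model and the one-period expected-utility model together. Insurers are risk neutral, and the loss distributions have densities with respect to a common reference measure. With a common risk attitude, the results are as follows.

First, there is a best truthful menu among those that lose money on no type, and it breaks even on every type (Theorem~\ref{thm:unique}). Under a boundedness condition and full support of the population, it is essentially the only truthful menu that avoids an aggregate loss and admits no riskless entry. This notion of equilibrium is deliberately weak, so that uniqueness carries over to stronger ones. The outcome depends on the set of possible types but not on their proportions.

Second, when the set of types is convex, each customer's equilibrium gain is the value of a shortest-path problem (Theorem~\ref{thm:path}).

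Third, when insurers know only that the full-information premium is at most $m$, the equilibrium has a closed form (Theorem~\ref{thm:closed}). For mean--variance customers with risk aversion $\gamma$ and zero loading, the contract sold at premium $p\in(0,m]$ pays on a claim $y$ the amount $l\in(0,y]$ given by
\begin{equation}\label{eq:intro}
\left(\frac{l}{y}\right)^{1+\gamma y}e^{\gamma(y-l)}=\frac pm .
\end{equation}
Every customer with expected loss at most $m$, whatever his claim frequency and severity, picks a contract whose premium equals his own expected indemnity. Thus a one-dimensional menu prices an infinite-dimensional family of risks exactly. If claim sizes are unbounded, no truthful menu that loses money on no type can sell an excess-of-loss contract below $m$ (Proposition~\ref{prop:shape}).

Fourth, for closed convex type sets, closed under thinning in the Poisson model, we determine exactly who is left uninsured (Theorem~\ref{thm:notrade}).

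We then let risk aversion be private as well, under mean--variance or one-period expected utility with zero loading. The closed-form menu built for the least risk-averse customers remains best among menus that lose money on no type (Theorem~\ref{thm:attitude}). In the mean--variance case, exact pricing of all types becomes incompatible with insuring interior types (Proposition~\ref{prop:impossible}).

One observation replaces single crossing throughout. Change a contract so that, in every state, the customer's utility rises in proportion to the insurer's profit in that state. A customer then likes the change exactly when he is profitable, whatever his loss distribution. Competitors can therefore skim perfectly, and repeating the change generates the menu \eqref{eq:intro}.

Section~\ref{sec:2} introduces the markets and the equilibrium concept. Section~\ref{sec:3} treats hidden loss distributions, and Section~\ref{sec:4} adds hidden risk attitudes. Examples follow in Section~\ref{sec:5} and open questions in Section~\ref{sec:6}.

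\section{Competitive equilibrium}\label{sec:2}

We consider two markets. In both, losses are verifiable and a customer holds at most one contract.

\medskip\noindent\textbf{Model P (compound Poisson claims).} Claims arrive on $[0,T]$ with finite intensity measure $\nu(\mathrm dy)=\lambda F(\mathrm dy)$ on a Borel set $\mathcal Y\subset(0,\infty)$. Both $\lambda$ and $F$ are private. A contract $(l,p)$ pays $l(y)\in[0,y]$ on each claim of size $y$ and charges a premium rate $p\in[0,\bar p]$, where $\bar p>0$ is a fixed cap. Let $X$ be the terminal surplus of a customer with initial surplus $x_C$. The criteria $\mathbb E[X]-\frac\gamma2\mathrm{Var}[X]$ and $-\gamma^{-1}\ln\mathbb E[e^{-\gamma X}]$, with $\gamma>0$, both take the form
\[
x_C-T\Big(p+\int c\big(y-l(y)\big)\,\nu(\mathrm dy)\Big),
\]
with $c(r)=r+\frac\gamma2r^2$ and $c(r)=(e^{\gamma r}-1)/\gamma$, respectively. The first is used by \citet{HL26} and the second by \citet{APVX24}. We require $\int c\dd\nu<\infty$. A unit of indemnity costs an insurer $1+\xi$, where $\xi\ge0$ is fixed. The profit rate $p-(1+\xi)\int l\dd\nu$ therefore vanishes exactly when $p$ is the expected-value premium under the true $\nu$.

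\medskip\noindent\textbf{Model U (one-period expected utility).} A customer has wealth $w$ and a loss in a Borel set $\mathcal Y\subset[0,\bar y]$, whose law is private. A contract specifies final wealth $x(y)\in[x_L,x_H]$, where $x_L<w-\bar y$ and $w<x_H$. The utility $u$ is twice continuously differentiable on $[x_L,x_H]$, with $u'>0>u''$. The insurer earns $w-y-x(y)$. With two loss values, this is the model of \citet{RS76}.

\medskip
Both markets take a common form once a contract is described by the utility gain that it delivers in each state. Let $(\Omega,\mathcal F,\rho)$ be a probability space, and let $a\le0\le b$ be measurable real functions with $a<b$. The set $\cV$ of contracts consists of the measurable functions $v$ with $a\le v\le b$, identified up to $\rho$-null sets. The contract $v=0$ is no insurance. Delivering the gain $v$ in state $\omega$ costs $C(\omega,v)$. The function $C$ is jointly measurable, and it is convex and continuously differentiable in $v$, with
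\[
C(\omega,0)=0,\qquad 0<C'(\omega,v)\le\Lambda
\]
for a constant $\Lambda$. We usually omit $\omega$.

Let $\cM$ be the cone of finite measures $\mu\ll\rho$ for which the norm $\|\mu\|=\int(b-a)\dd|\mu|$ is finite. The type set $\Theta$ is any nonempty subset of $\cM\setminus\{0\}$. The gain of type $\mu$ from $v$ and the insurer's profit are
\[
\ip\mu v=\int v\dd\mu,\qquad \Pi_\mu(v)=-\ip\mu{C(v)} .
\]
Since $|v|\le b-a$ and $|C(v)|\le\Lambda|v|$, both are Lipschitz in $\mu$, uniformly in $v$. These bounds also justify the uses of dominated convergence below. The two markets fit as follows.
\begin{itemize}
\item In Model P, $\Omega=\{0\}\cup\mathcal Y$, $\rho(\{0\})>0$ and $\mu=\delta_0+\nu$. In state $0$, set $v=C=-p$. In state $y$, set $v=c(y)-c(y-l)$ and $C=(1+\xi)l$, so that $C'=(1+\xi)/c'(y-l)$.
\item In Model U, $\Omega=\mathcal Y$ and $\mu$ is the law of the loss. Set $v=u(x)-u(w-y)$ and $C=x-w+y$, so that $C'=1/u'(x)$.
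\end{itemize}
In each case $[a(\omega),b(\omega)]$ is the range of $v(\omega)$, and $C$ is strictly convex in every state $y\in\mathcal Y$.

\begin{definition}
A menu $(v_\mu)_{\mu\in\Theta}$ has \emph{value} $V(\mu)=\ip\mu{v_\mu}$. It is \emph{truthful} if $V(\mu)\ge0$ and $V(\mu)\ge\ip\mu{v_{\mu'}}$ for all $\mu,\mu'\in\Theta$. It is \emph{solvent} if $\Pi_\mu(v_\mu)\ge0$ for every $\mu$, and \emph{fair} if $\Pi_\mu(v_\mu)=0$ for every $\mu$.
\end{definition}

The population is a Borel probability $G$ on $\Theta$ with full support, meaning that every nonempty relatively open set has positive mass.

\begin{definition}\label{def:eq}
A contract $z$ is a \emph{riskless entry} against a truthful menu with value $V$ if
\begin{itemize}
\item[(i)] $\ip\mu z>V(\mu)$ for some type, and $\Pi_\mu(z)>0$ for every such type;
\item[(ii)] $\Pi_\mu(z)\ge0$ for every type with $\ip\mu z=V(\mu)$.
\end{itemize}
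A \emph{competitive equilibrium} is a truthful menu that admits no riskless entry and whose profit $\Pi_\mu(v_\mu)$ is $G$-integrable with nonnegative integral.
\end{definition}

The definition permits pooling, cross-subsidies and positive profit. The value of a truthful menu is $1$-Lipschitz, so a riskless entry attracts an open set of types and earns a positive expected profit however ties are broken. Hence an equilibrium in the sense of \citet{RS76}, which admits no profitable entry at all, satisfies Definition~\ref{def:eq} whenever it exists.

\section{Risk-type uncertainty}\label{sec:3}
\subsection{Modelling}

The candidate for equilibrium is the analogue of the allocation in \citet{MT92}.

\begin{problem}\label{prob:main}
For $\mu\in\Theta$, let $U(\mu)$ be the supremum of $V(\mu)$ over all truthful solvent menus. Find one truthful solvent menu with value $U(\mu)$ at every $\mu$. We call such a menu \emph{optimal}.
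\end{problem}

The null menu shows that $U\ge0$. For a function $V$ on $\Theta$, write
\[
D(V)=\{v\in\cV:\ip\mu v\le V(\mu)\text{ for all }\mu\in\Theta\},\qquad D=D(U).
\]
Thus $D(V)$ contains the contracts that no type strictly prefers to a menu with value $V$.

We modify contracts in two ways, both defined state by state. The \emph{flow} $\Phi_tv$ solves
\[
\frac{\mathrm d}{\mathrm dt}\Phi_tv=-C(\Phi_tv),\qquad\Phi_0v=v .
\]
Because $C$ is Lipschitz and has the sign of its argument, $\Phi_tv$ moves monotonically from $v$ toward $\Phi_\infty v:=0$ and converges to it. For $\eps>0$, the \emph{skimming offer} $J_\eps v$ is the unique $z$ between $0$ and $v$ with $z+\eps C(z)=v$. It is one implicit Euler step of the flow. Both operations preserve $\cV$.

\begin{lemma}\label{lem:tools}
(1) There is a compact Hausdorff topology on $\cV$ in which, for every $\mu\in\cM$, the map $\ip\mu\cdot$ is continuous and the concave map $\Pi_\mu$ is upper semicontinuous.

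(2) For $\mu\in\cM$ and $v\in\cV$, the map $t\mapsto\ip\mu{\Phi_tv}$ is continuous on $[0,\infty]$, and for finite $t$,
\begin{equation}\label{eq:flow}
\frac{\mathrm d}{\mathrm dt}\ip\mu{\Phi_tv}=\Pi_\mu(\Phi_tv).
\end{equation}

(3) For $\mu\in\cM$ and $v\in\cV$, we have $\Pi_\mu(J_\eps v)\to\Pi_\mu(v)$ as $\eps\downarrow0$, and
\begin{align}
\ip\mu{J_\eps v}-\ip\mu v&=\eps\,\Pi_\mu(J_\eps v),\label{eq:skim}\\
\Pi_\mu(J_\eps v)&\ge\Pi_\mu(v)-\eps\Lambda\,\Pi_\mu(a).\label{eq:skimbound}
\end{align}
\end{lemma}

\begin{proof}
(1) Identify $v$ with $(v-a)/(b-a)$. This maps $\cV$ onto the weakly compact set of $[0,1]$-valued functions in $L^2(\rho)$. Both functionals are norm continuous on that set, by dominated convergence. Since norm-closed convex sets are weakly closed, the affine functional is weakly continuous and the concave one is weakly upper semicontinuous.

(2) This follows from dominated convergence.

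(3) Put $z=J_\eps v$. Integrating $z-v=-\eps C(z)$ gives \eqref{eq:skim}, and $|z-v|\le\eps\Lambda|v|$ gives the limit. Where $v\ge0$, we have $C(z)\le C(v)$. Where $v<0$, we have $0\le z-v\le-\eps C(a)$. Hence $C(z)\le C(v)-\eps\Lambda C(a)$ in every state, which gives \eqref{eq:skimbound}.
\end{proof}

The following condition is used for uniqueness on general type sets.

\begin{assumption}\label{ass}
There is $M>0$ such that every $\mu\in\Theta$ satisfies $\Pi_\mu(a)\ge1/M$, and $\ip\mu{v-a}\le M$ for all $v\in\cV$ with $\Pi_\mu(v)\ge0$.
\end{assumption}

It always holds in Model U. In Model P, $\Pi_\mu(a)=\bar p$, so it holds if $\int c\dd\nu$ is bounded on $\Theta$. It also holds if claims are bounded by some $\bar y$, because then $\Pi_\mu(v)\ge0$ implies $\int v\dd\nu\le c'(\bar y)\int l\dd\nu\le c'(\bar y)\bar p$.

\subsection{Verification theorem}

The next theorem solves Problem~\ref{prob:main} and identifies its solution with the market outcome.

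\begin{theorem}\label{thm:unique}
(1) An optimal menu $(\hat v_\mu)$ exists, and $\Phi_tD\subset D$ for all $t$.

(2) Every optimal menu is fair. In Models P and U, the contract $\hat v_\mu$ is unique up to $\mu$-null sets.

(3) Every optimal menu is a competitive equilibrium.

(4) Under Assumption~\ref{ass}, every competitive equilibrium has value $U$ on all of $\Theta$ and agrees with an optimal menu for $G$-almost every type.
\end{theorem}

\begin{proof}
(1) Fix $\mu$. The set $\{v\in D:\Pi_\mu(v)\ge0\}$ is compact and contains the contract assigned to $\mu$ by any truthful solvent menu. Thus $\ip\mu\cdot$ attains its maximum over this set at some $\hat v_\mu$, and the maximum is $U(\mu)$. All $\hat v_\mu$ lie in $D$, so they form an optimal menu.

Let $v\in D$. Move every type with $\max_{t\in[0,\infty]}\ip\mu{\Phi_tv}>U(\mu)$ to a contract $\Phi_tv$ that he likes best. The new menu is truthful. Since $v$ and $0$ lie in $D$, each type who moves has $0<t<\infty$, and so breaks even by \eqref{eq:flow}. The new menu is therefore solvent. By the definition of $U$, nobody moves. Hence $\Phi_tv\in D$.

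(2) If $v\in D$ and $\ip\mu v=U(\mu)$, then $t=0$ maximizes $\ip\mu{\Phi_tv}$ by (1). So $\Pi_\mu(v)\le0$ by \eqref{eq:flow}, which proves fairness. The same inequality applies to the average of two optimal contracts for $\mu$. Strict convexity then forces the two to agree $\mu$-almost everywhere on $\mathcal Y$. In Model P, fairness determines the premium.

(3) The profit is zero by (2). Given a riskless entry, move to it the types who strictly prefer it. The resulting menu is truthful and solvent, and its value exceeds $U$ somewhere. This is impossible.

(4) Let $(v_\mu)$ be an equilibrium with value $V$.

\emph{Step 1: $J_\eps D(V)\subset D(V)$.} Let $v\in D(V)$. By \eqref{eq:skim},
\[
\eps\,\Pi_\mu(J_\eps v)\ge\ip\mu{J_\eps v}-V(\mu)\qquad\text{for all }\mu\in\Theta .
\]
If $J_\eps v$ were outside $D(V)$, it would be a riskless entry.

\emph{Step 2: $V\le U$.} Step 1 and \eqref{eq:skim} give $\Pi_\mu(J_\eps v_\mu)\le0$. Letting $\eps\downarrow0$ yields $\Pi_\mu(v_\mu)\le0$ for every $\mu$. Aggregate profit is nonnegative, so $\Pi_\mu(v_\mu)=0$ on a set of full measure, which is dense.

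Given any $\mu\in\Theta$, choose $\mu_n\to\mu$ in that set. The Lipschitz bounds give $\ip\mu{v_{\mu_n}}\to V(\mu)$ and $\Pi_\mu(v_{\mu_n})\to0$. By Lemma~\ref{lem:tools}(1), a cluster point $z_\mu$ of $(v_{\mu_n})$ satisfies
\[
z_\mu\in D(V),\qquad\ip\mu{z_\mu}=V(\mu),\qquad\Pi_\mu(z_\mu)\ge0 .
\]
Thus $(z_\mu)$ is a truthful solvent menu with value $V$, and $V\le U$.

\emph{Step 3: $V\ge U$.} Put $A(\mu)=-\ip\mu a$. Assumption~\ref{ass} gives $A>0$ and $U+A\le M$. Suppose that
\[
s:=\inf_{\Theta}\frac{V+A}{U+A}<1 .
\]
Fix $\mu$ and set $z=s\hat v_\mu+(1-s)a$. Every $\mu'\in\Theta$ satisfies
\[
\ip{\mu'}z\le s\big(U(\mu')+A(\mu')\big)-A(\mu')\le V(\mu'),
\]
so $z\in D(V)$. Concavity gives $\Pi_\mu(z)\ge(1-s)\Pi_\mu(a)$. With $\eps=(1-s)/(2\Lambda)$, inequality \eqref{eq:skimbound} gives $\Pi_\mu(J_\eps z)\ge(1-s)/(2M)$. By Step 1 and \eqref{eq:skim},
\[
V(\mu)\ge\ip\mu{J_\eps z}\ge s\big(U(\mu)+A(\mu)\big)-A(\mu)+\frac{(1-s)^2}{4\Lambda M}.
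\]
Hence $(V+A)/(U+A)\ge s+(1-s)^2/(4\Lambda M^2)$ on all of $\Theta$, contrary to the definition of $s$.

So $V=U$. Replacing $v_\mu$ by $\hat v_\mu$ on the null set where profit is negative produces an optimal menu.
\end{proof}

An entry that is not riskless may be profitable at first. It is deterred by the kind of reaction considered by \citet{Riley79}.

\begin{corollary}\label{cor:react}
Suppose that Assumption~\ref{ass} holds, an optimal menu is offered, and an entrant adds $z\notin D$. For all small $\eps$, a further offer $J_\eps z$ loses money on no type who takes it and leaves the entrant with a negative expected profit.
\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq:skim}. The open set $B=\{\mu\in\Theta:\ip\mu z>U(\mu),\ \Pi_\mu(z)<0\}$ is nonempty, since otherwise adding $z$ would improve the optimal menu. A type who still takes $z$ has $\Pi_\mu(J_\eps z)\le0$. By \eqref{eq:skimbound}, he yields at most $\eps\Lambda\Pi_\mu(a)\le\eps\Lambda^2M$. All types in $B_\eps=\{\mu\in B:\Pi_\mu(J_\eps z)<0\}$ take $z$. The entrant therefore earns at most
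\[
\eps\Lambda^2M+\int_{B_\eps}\Pi_\mu(z)\dd G .
\]
By Lemma~\ref{lem:tools}(3) and Fatou's lemma, the upper limit of this bound as $\eps\downarrow0$ is at most $\int_B\Pi_\mu(z)\dd G<0$.
\end{proof}

\begin{remark}
Take Model P with finitely many claim sizes, compact $\Theta$, and $\bar p$ at least the largest cost of full coverage. \citet[Theorem 1 and Proposition 1]{AG17} show that their equilibrium exists and has the following properties. Prices $p^*(l)$ are continuous, customers choose optimally, and traded contracts break even. Moreover, if $p^*(l)>0$, some type is indifferent between $(l,p^*(l))$ and his own contract and would cost at least $p^*(l)$ under $l$.

The last property gives $p^*(0)=0$ and $p^*\le\bar p$. It also excludes riskless entry: an offer $(l,p)$ that strictly attracts anyone has $p<p^*(l)$, so it attracts that type and loses money on him. The proof of Theorem~\ref{thm:unique}(4) is unchanged if types randomize among their best contracts. Hence all these equilibria have value $U$.
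\end{remark}

\subsection{Solution of the optimal menu}

We compute the optimal menu in three stages: a formula for convex type sets, a closed form when only a bound on the premium is known, and a test for being uninsured.

Let $K=\{\alpha\mu:\alpha\ge0,\ \mu\in\Theta\}$. Extend $U$ to $\cM$ by $U(\mu)=\max_{v\in D}\ip\mu v$. The extension is $1$-Lipschitz. By Theorem~\ref{thm:unique} and homogeneity, every $\mu\in K$ has a contract
\begin{equation}\label{eq:hat}
\hat v_\mu\in D\quad\text{with}\quad\ip\mu{\hat v_\mu}=U(\mu),\qquad\Pi_\mu(\hat v_\mu)=0 .
\end{equation}
Formally, $\hat v_\mu=\nabla U(\mu)$, and \eqref{eq:hat} is the Hamilton--Jacobi equation $\ip\mu{C(\nabla U(\mu))}=0$. Our arguments borrow the pattern of Perron's method, comparison and control representation from that theory \citep{Soner86,CIL92}, but use none of its results.

For $\mu\in K$ and $q\in K-K$, define
\[
\sigma(\mu,q)=\max\{\ip qv:\ v\in\cV,\ \Pi_\mu(v)\ge0\}.
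\]
This problem has one budget constraint and no incentive constraint. In particular, $\sigma(\mu,\mu)$ is the full-information gain of type $\mu$.

\begin{theorem}\label{thm:path}
If $\Theta$ is convex, then every $\mu\in\Theta$ satisfies
\begin{equation}\label{eq:path}
U(\mu)=\inf\sum_{j=0}^{n-1}\sigma(\mu_j,\mu_j-\mu_{j+1}),
\end{equation}
where the infimum is over all finite chains $\mu=\mu_0,\mu_1,\dots,\mu_n=0$ in $K$.
\end{theorem}

\begin{proof}
By \eqref{eq:hat}, any chain satisfies
\[
U(\mu_j)-U(\mu_{j+1})\le\ip{\mu_j-\mu_{j+1}}{\hat v_{\mu_j}}\le\sigma(\mu_j,\mu_j-\mu_{j+1}).
\]
Summing shows that $U(\mu)$ is at most the infimum.

For the converse, let $h>0$ and put
\[
L_h(\mu,q)=\max_{v\in\cV}\big\{\ip qv+h\Pi_\mu(v)\big\}\ge\sigma(\mu,q)\ge0 .
\]
Let $W_h(\mu)$ be the infimum in \eqref{eq:path} with $L_h$ in place of $\sigma$. The function $L_h$ is sublinear in $(\mu,q)$. Since $K$ is a convex cone, chains can be padded with zeros, added and scaled. Thus $W_h$ is sublinear on $K$. The one-step chain gives $0\le W_h(\mu)\le(1+h\Lambda)\|\mu\|$. Therefore $W=\limsup_{h\downarrow0}W_h$ is finite, nonnegative and sublinear, and it dominates the infimum in \eqref{eq:path}. It remains to prove $W\le U$.

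Fix $\mu\in\Theta$, $\alpha\ge0$ and $\mu'\in K$. When $h\alpha\le1$, a chain may begin with a step to $(1-h\alpha)\mu+h\mu'$. Hence
\[
W_h(\mu)\le hL_1(\mu,\alpha\mu-\mu')+(1-h\alpha)W_h(\mu)+hW_h(\mu').
\]
Rearranging, dividing by $h$ and taking upper limits gives $\alpha W(\mu)\le L_1(\mu,\alpha\mu-\mu')+W(\mu')$. Equivalently, $\max_{v\in\cV}H(v;\alpha,\mu')\ge0$, where
\[
H(v;\alpha,\mu')=\Pi_\mu(v)+\alpha\big(\ip\mu v-W(\mu)\big)+W(\mu')-\ip{\mu'}v .
\]
The function $H$ is concave and upper semicontinuous in $v$ on a compact convex set, and convex in $(\alpha,\mu')$ on a convex set. Under these conditions, the minimax theorem of \citet{Fan53} gives $\max_v\inf_{\alpha,\mu'}H=\inf_{\alpha,\mu'}\max_vH$. So one contract $z_\mu$ has $H(z_\mu;\alpha,\mu')\ge0$ for all $(\alpha,\mu')$.

Taking $(\alpha,\mu')=(0,0)$ gives $\Pi_\mu(z_\mu)\ge0$. Letting $\alpha\to\infty$ gives $\ip\mu{z_\mu}\ge W(\mu)$. Scaling up $\mu'$ gives $\ip{\mu'}{z_\mu}\le W(\mu')$ on $K$. Thus $(z_\mu)$ is a truthful solvent menu with value $W$, and $W\le U$.
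\end{proof}

The next lemma is a continuous version of the upper bound, taken along paths associated with the flow. It does not need convexity of $\Theta$.

\begin{lemma}\label{lem:char}
Let $\mu\in K$, $v\in\cV$, $v_t=\Phi_tv$ and $0\le\tau<\infty$. For $t\in[0,\tau]$, define
\[
\mathrm d\mu_t=\exp\Big(-\int_t^\tau C'(v_s)\dd s\Big)\dd\mu .
\]
Then $\Pi_{\mu_t}(v_t)=\Pi_\mu(v_\tau)$ for all $t$. If every $\mu_t$ lies in $K$, then
\[
U(\mu)-\ip\mu{v_\tau}\le U(\mu_0)-\ip{\mu_0}v .
\]
\end{lemma}

\begin{proof}
In each state, the density of $\mu_t$ grows at rate $C'(v_t)$, and $C(v_t)$ decays at the same rate. This proves the first claim.

The map $t\mapsto U(\mu_t)$ is Lipschitz. Let $t\in(0,\tau)$ be a point of differentiability, and put $z=\hat v_{\mu_t}$. The function $s\mapsto U(\mu_s)-\ip{\mu_s}z$ is nonnegative and vanishes at $t$. Hence $\frac{\mathrm d}{\mathrm dt}U(\mu_t)=\ip{\mu_t}{C'(v_t)z}$. By convexity of $C$ and \eqref{eq:hat},
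\[
\frac{\mathrm d}{\mathrm dt}\big(U(\mu_t)-\ip{\mu_t}{v_t}\big)=\ip{\mu_t}{C(v_t)+C'(v_t)(z-v_t)}\le\ip{\mu_t}{C(z)}=0 .
\]
Integrating over $[0,\tau]$ completes the proof.
\end{proof}

Suppose now that insurers know only an upper bound $m$ on the full-information premium. Define a contract $v^\circ$ and a type set $\Theta_m$ as follows.
\begin{itemize}
\item In Model P, let $0<m\le\bar p$ and let $d$ solve $c'(d)=1+\xi$. Under mean--variance preferences, $d=\xi/\gamma$. The contract $v^\circ$ pays $(y-d)_+$ and costs $m$. The set $\Theta_m$ contains all types with $(1+\xi)\int(y-d)_+\dd\nu\le m$.
\item In Model U, let $0<m\le\bar y$. The contract $v^\circ$ gives the constant wealth $w-m$. The set $\Theta_m$ contains all types with mean loss at most $m$.
\end{itemize}
In both models, $\Theta_m$ is the set of all types with $\Pi_\mu(v^\circ)\ge0$.

\begin{theorem}\label{thm:closed}
In Model P or U, offer the contracts $v_t=\Phi_tv^\circ$, $t\in[0,\infty]$.

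(1) Every type in $\Theta_m$ has a best contract in this family, and each of his best contracts breaks even on him.

(2) If $\Theta=\Theta_m$, the resulting menu is optimal. That is, $U(\mu)=\max_t\ip\mu{v_t}$.

(3) If $\Theta=\Theta_m$, the uniqueness statement of Theorem~\ref{thm:unique}(4) holds without Assumption~\ref{ass}.

(4) In Model P, for finite $t$, the contract $v_t$ has premium $p=me^{-t}$ and pays nothing when $y\le d$. When $y>d$, it pays the solution $l=l_t(y)\in(0,y-d]$ of
\begin{equation}\label{eq:P}
\int_l^{y-d}\frac{c'(y-s)}{s}\dd s=(1+\xi)\ln\frac mp .
\end{equation}
Under mean--variance preferences, this reads
\begin{equation}\label{eq:MV}
\Big(\frac l{y-d}\Big)^{1+\gamma y}e^{\gamma(y-d-l)}=\Big(\frac pm\Big)^{1+\xi}.
\end{equation}
In Model U, final wealth $x_t(y)$ lies between $w-m$ and $w-y$. For $y\ne m$, it solves
\begin{equation}\label{eq:U}
\int_{x_t(y)}^{w-m}\frac{u'(s)}{s-w+y}\dd s=t .
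\end{equation}
\end{theorem}

\begin{proof}
(1) The function $t\mapsto\ip\mu{v_t}$ attains its maximum on $[0,\infty]$, and its derivative is $\Pi_\mu(v_t)$. At an interior maximum, the derivative vanishes. At a maximum at $0$, it is nonpositive, and it is also nonnegative because $\mu\in\Theta_m$. The contract $v_\infty=0$ breaks even.

(2) By (1), $U(\mu)\ge\max_t\ip\mu{v_t}$. Put $\kappa=1$ in Model P and $\kappa=u'(w-m)$ in Model U. In every state, $v^\circ$ maximizes $v-\kappa C(v)$ over $[a,b]$. Consequently,
\[
C'(v_t)\le C'(v^\circ)\le1/\kappa\ \text{ where }v^\circ>0,\qquad
C'(v_t)\ge C'(v^\circ)\ge1/\kappa\ \text{ where }v^\circ<0 .
\]
The derivative of $e^{t/\kappa}C(v_t)$ is $e^{t/\kappa}C(v_t)\big(1/\kappa-C'(v_t)\big)$, which is therefore nonnegative in every state. It follows that
\begin{equation}\label{eq:SC}
t\mapsto e^{t/\kappa}\,\Pi_\eta(v_t)\quad\text{is nonincreasing for every }\eta\in\cM .
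\end{equation}

Let $\mu\in K$, and let $\tau<\infty$ satisfy $\Pi_\mu(v_\tau)\ge0$. The measures of Lemma~\ref{lem:char} have $\Pi_{\mu_t}(v_t)\ge0$, so $\Pi_{\mu_t}(v^\circ)\ge0$ by \eqref{eq:SC}. They are equivalent to $\mu$, and hence lie in $K$. With $z=\hat v_{\mu_0}$,
\[
U(\mu_0)=\ip{\mu_0}{z-\kappa C(z)}\le\ip{\mu_0}{v^\circ}+\kappa\Pi_{\mu_0}(v^\circ).
\]
Both claims of Lemma~\ref{lem:char} now give
\[
U(\mu)\le\ip\mu{v_\tau}+\kappa\Pi_\mu(v_\tau).
\]
We obtain two implications for $\mu\in K$, the second by letting $\tau\to\infty$:
\begin{equation}\label{eq:two}
\begin{aligned}
\Pi_\mu(v_\tau)=0,\ \tau<\infty\quad&\Longrightarrow\quad U(\mu)=\ip\mu{v_\tau},\\
\Pi_\mu(v_t)\ge0\text{ for all }t\quad&\Longrightarrow\quad U(\mu)=0=\ip\mu{v_\infty}.
\end{aligned}
\end{equation}
Since $\Pi_\mu(v_t)$ is continuous and starts nonnegative, one of them always applies.

(3) Steps 1 and 2 of the proof of Theorem~\ref{thm:unique}(4) did not use Assumption~\ref{ass}. So it suffices to show $V\ge U$ for an equilibrium value $V$. In both models $\Pi_\mu(a)>0$. For $s\in(0,1)$, the contract $(1-s)v^\circ+sa$ is thus strictly profitable on every type, and it must lie in $D(V)$. Letting $s\downarrow0$ gives $v^\circ\in D(V)$. By Step 1, $(J_{t/n})^nv^\circ\in D(V)$. These implicit Euler iterates converge in every state to $v_t$, so $v_t\in D(V)$. Part (2) gives $V\ge U$.

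(4) In Model P, the flow is
\begin{equation}\label{eq:ode}
\dot p=-p,\qquad\dot l=-\frac{(1+\xi)\,l}{c'(y-l)} .
\end{equation}
In Model U, it is $u'(x)\dot x=-(x-w+y)$. Separating variables gives \eqref{eq:P}--\eqref{eq:U}.
\end{proof}

Part (1) applies to any population supported in $\Theta_m$, so the menu can be used without a model of the loss distribution. A customer's choice does not reveal that distribution. It reveals the expected cost of the contract he chose, which is all that the premium principle requires.

The next proposition describes the contracts and compares them with excess-of-loss coverage.

\begin{proposition}\label{prop:shape}
Consider Model P and $0<t<\infty$.

(1) The indemnity $l_t(y)$ and the retention $r_t(y)=y-l_t(y)$ are nondecreasing in $y$.

(2) As $y\to\infty$, $c(r_t(y))/y\to(1+\xi)t$. Thus $r_t(y)\sim\sqrt{2(1+\xi)ty/\gamma}$ under mean--variance preferences, and $r_t(y)\sim\gamma^{-1}\ln y$ under exponential utility.

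(3) Suppose that $\Theta=\Theta_m$ and $\rho((n,\infty))>0$ for every $n$. In any truthful solvent menu, every contract with bounded retention has premium at least $m$.
\end{proposition}

\begin{proof}
(1) The right side of the equation for $l$ in \eqref{eq:ode} is nondecreasing in $y$. So is the right side of $\dot r=(1+\xi)(y-r)/c'(r)$. The initial values $(y-d)_+$ and $y\wedge d$ are also nondecreasing. The claim follows by comparison of scalar differential equations.

(2) With $r=r_t(y)$, equation \eqref{eq:P} says $\int_d^rc'(s)(y-s)^{-1}\dd s=(1+\xi)t$. Hence
\[
(1+\xi)t\,(y-r)\le c(r)-c(d)\le(1+\xi)t\,(y-d).
\]
Since $c$ is superlinear, the upper bound gives $r=o(y)$. The two bounds then give the limit.

(3) Let the menu contain a contract with premium $p$ and retention at most $R$. For $n>d$, choose a type $\nu_n$ supported in a bounded subset of $(n,\infty)$ with $(1+\xi)\int(y-d)_+\dd\nu_n=m$. Then $\nu_n(\mathcal Y)\to0$. Let $(l_n,p_n)$ be his contract. Truthfulness and solvency give
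\[
p+c(R)\,\nu_n(\mathcal Y)\ge p_n+\int c(y-l_n)\dd\nu_n\ge\int\big((1+\xi)l_n+c(y-l_n)\big)\dd\nu_n\ge m .
\]
The last step holds because $(y-d)_+$ minimizes the integrand and $c\ge0$. Now let $n\to\infty$.
\end{proof}

Adverse selection can also close the market to a customer. By Theorem~\ref{thm:unique}(2), in Models P and U a type receives the null contract, up to $\mu$-null sets, exactly when $U(\mu)=0$. For $t\ge0$, define the \emph{tilt} of a type by
\begin{align*}
\nu^t(\mathrm dy)&=\exp\Big\{t\Big(1-\frac{1+\xi}{c'(y)}\Big)\Big\}\,\nu(\mathrm dy)&&\text{in Model P},\\
\mu^t(\mathrm dy)&\propto\exp\Big\{-\frac t{u'(w-y)}\Big\}\,\mu(\mathrm dy)&&\text{in Model U}.
\end{align*}
In both cases, the tilt is the type proportional to the measure $e^{-tC'(0)}\mu$.

\begin{theorem}\label{thm:notrade}
In Model P or U, let $\Theta$ be convex and closed in the set of all types of the model. In Model P, assume also that $\Theta$ is closed under thinning: if it contains $\nu$, it contains every $\nu'$ with $0\le\nu'\le\nu$. Then a type $\mu\in\Theta$ has $U(\mu)=0$ if and only if all its tilts, for $t\ge0$, belong to $\Theta$.
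\end{theorem}

\begin{proof}
Suppose that all tilts belong to $\Theta$. Lemma~\ref{lem:char} with $v=0$ gives
\[
U(\mu)\le U\big(e^{-\tau C'(0)}\mu\big)\le\big\|e^{-\tau C'(0)}\mu\big\|,
\]
and the right side tends to $0$ as $\tau\to\infty$.

Conversely, suppose that the tilt at some $t$ lies outside $\Theta$. We first find $z\in\cV$ with
\begin{equation}\label{eq:sep}
\ip{\mu'}z\le0\quad\text{for all }\mu'\in\Theta,\qquad\ip\mu{e^{-tC'(0)}z}>0 .
\end{equation}
In Model U, the Hahn--Banach theorem gives a bounded function $f$ and a number $\alpha$ with $\ip{\mu'}f\le\alpha<\ip{\mu^t}f$ for all $\mu'\in\Theta$. Since $a$ and $b$ are bounded away from zero, a small positive multiple of $f-\alpha$ serves as $z$.

In Model P, separation gives $f$ with $|f|/c$ bounded and $\ip{\nu'}f\le\alpha<\ip{\nu^t}f$ for all types $\nu'$ in $\Theta$. Closure under thinning implies that $\alpha\ge0$ and that the same inequalities hold for $f_+$. Take for $z$ a small positive multiple of the function equal to $-\alpha$ in state $0$ and to $f_+$ on $\mathcal Y$.

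For $\delta\in(0,1]$, \eqref{eq:sep} gives $\delta z\in D$. Hence $\Phi_t(\delta z)\in D$ by Theorem~\ref{thm:unique}(1). As $\delta\downarrow0$, the functions $\Phi_t(\delta z)/\delta$ are dominated by $|z|$ and converge in every state to $e^{-tC'(0)}z$. For small $\delta$, we conclude that $U(\mu)\ge\ip\mu{\Phi_t(\delta z)}>0$.
\end{proof}

With a binary loss in Model U, the tilts drive any accident probability in $(0,1)$ toward one. Such a customer is therefore uninsured exactly when a type who is certain to have the accident is possible. Types of this kind also play a central role in the no-trade theorem of \citet{Hendren13}. Theorem~\ref{thm:notrade} identifies their counterpart for general losses.

\section{Risk-attitude uncertainty}\label{sec:4}
\subsection{Modelling}

We now let the risk attitude be private together with the loss distribution, in either of two settings.
\begin{itemize}
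\item In Model P, take $\xi=0$ and mean--variance preferences with $\gamma\in[\gamma_L,\gamma_H]$, where $\gamma_L>0$.
\item In Model U, take a family of continuously differentiable utilities that contains $u$. Each member $\tilde u$ has $\tilde u'>0$ and is at least as risk averse as $u$, meaning that $\tilde u'/u'$ is nonincreasing.
\end{itemize}
Every combination of a risk type in $\Theta_m$ and an attitude is possible. Truthfulness and solvency are required on this product set.

\begin{problem}\label{prob:two}
Find a truthful solvent menu that gives every pair of risk type and attitude at least as much as any other truthful solvent menu does.
\end{problem}

We measure contracts in the utility of the least risk-averse customers, and $C$, $U$, $D$, $K$ and $v_t$ refer to them. The gain of any other customer is $\ip\mu{\varphi(v)}$ for a state-dependent function $\varphi$ with $\varphi(0)=0$. In Model P, $\varphi'=1$ in state $0$, and $\varphi'=(1+\gamma r)/(1+\gamma_Lr)$ at retention $r$. In Model U, $\varphi'=\tilde u'(x)/u'(x)$, where we scale $\tilde u$ so that this ratio is one at $w-m$. In both settings, $\varphi$ is concave, $\varphi'$ is continuous, positive and bounded, and
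\begin{equation}\label{eq:norm}
\varphi'(v^\circ)=1\quad\text{in every state}.
\end{equation}

\subsection{Solution of the optimal menu}

\begin{theorem}\label{thm:attitude}
In either setting, letting customers choose from the family $(v_t)_{t\in[0,\infty]}$ built for the least risk-averse attitude solves Problem~\ref{prob:two}. In Model P, a customer $(\nu,\gamma)$ who chooses $(l,p)$, with retention $r=y-l$, yields the profit
\begin{equation}\label{eq:margin}
p-\int l\dd\nu=(\gamma-\gamma_L)\int\frac{l\,r}{1+\gamma_Lr}\dd\nu .
\end{equation}
\end{theorem}

\begin{proof}
Fix a customer $(\mu,\varphi)$ and let $f(t)=\ip\mu{\varphi(v_t)}$. This function is continuous on $[0,\infty]$, with
\[
f'(t)=\Pi_{\eta_t}(v_t),\qquad\mathrm d\eta_t=\varphi'(v_t)\dd\mu .
\]
By \eqref{eq:norm}, $f'(0)=\Pi_\mu(v^\circ)\ge0$. Let $\tau$ maximize $f$, and put $\eta=\eta_\tau$. We show that $v_\tau$ is solvent for this customer and that
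\begin{equation}\label{eq:support}
U(\eta)=\ip\eta{v_\tau}.
\end{equation}

Suppose that $\tau<\infty$. Then $\Pi_\eta(v_\tau)=f'(\tau)=0$. By \eqref{eq:SC}, $\eta\in K$, and \eqref{eq:two} gives \eqref{eq:support}. Moreover,
\[
\Pi_\mu(v_\tau)=\Pi_\mu(v_\tau)-\Pi_\eta(v_\tau)=\ip\mu{(\varphi'(v_\tau)-1)\,C(v_\tau)} .
\]
Since $v_\tau$ lies between $0$ and $v^\circ$, concavity and \eqref{eq:norm} make the integrand nonnegative. This proves solvency and \eqref{eq:margin}.

Suppose that $\tau=\infty$. The null contract is solvent and satisfies \eqref{eq:margin}. There are $t_n\to\infty$ with $f'(t_n)\ge0$, since otherwise $f$ would eventually exceed its limit. By \eqref{eq:SC}, $\Pi_{\eta_{t_n}}(v_t)\ge0$ for $t\le t_n$. Letting $n\to\infty$ gives $\Pi_\eta(v_t)\ge0$ for all $t$. Again $\eta\in K$, and \eqref{eq:two} gives \eqref{eq:support}.

Finally, consider any truthful solvent menu on the product set. Its restriction to the least risk-averse customers is truthful and solvent, so its value for them is at most $U$. They may choose any contract $z$ on the full menu, and hence every such $z$ lies in $D$. By concavity and \eqref{eq:support},
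\[
\ip\mu{\varphi(z)}-\ip\mu{\varphi(v_\tau)}\le\ip\eta{z-v_\tau}\le0 .\qedhere
\]
\end{proof}

This menu earns a positive margin on some customers, and we do not claim that it is the unique competitive outcome. The next result shows that exact pricing is no longer available, so the common risk attitude in Theorem~\ref{thm:unique}(2) is essential.

\begin{proposition}\label{prop:impossible}
In the Model P setting of this section, let $\gamma_L<\gamma_H$. A truthful fair menu gives zero expected indemnity to every customer with $\int y\dd\nu<m$ and $\gamma\in(\gamma_L,\gamma_H)$.
\end{proposition}

\begin{proof}
Fix such a $\nu\ne0$ and an open interval $I\subset(0,\infty)$ containing $1$, with $\alpha\int y\dd\nu\le m$ on $I$. Index the customer $(\alpha\nu,\gamma)$ by $(\alpha,\beta)=(\alpha,\alpha\gamma)$. These points fill the open convex set $O=\{\alpha\in I,\ \gamma_L\alpha<\beta<\gamma_H\alpha\}$. The gain from a contract is $\alpha q_1+\beta q_2-p$, where
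\[
q_1=\int l\dd\nu,\qquad q_2=\frac12\int\big(y^2-(y-l)^2\big)\dd\nu .
\]
Truthfulness makes the value $V$ convex on $O$, with the assigned $(q_1,q_2)$ as a subgradient. Fairness gives $V=\beta q_2$, so $V=\beta\,\partial_\beta V$ almost everywhere. As $V$ is locally Lipschitz, $V=\beta g(\alpha)$ for a locally Lipschitz function $g$.

The function $V$ is affine on each open vertical segment of $O$. A subgradient at one point of that segment is therefore a subgradient along all of it. Wherever $g$ is differentiable, $\beta g'(\alpha)$ must then be independent of $\beta$, so $g'(\alpha)=0$. Hence $g$ is constant, and $q_1=\partial_\alpha V=0$ throughout $O$.
\end{proof}

The two sources of private information play opposite roles to those in the Stackelberg market of \citet{HL26}. There, the loading is constant across risk attitudes and varies with the risk type. Here, a hidden loss distribution leaves the loading constant, while a hidden risk attitude makes it vary.

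\section{Numerical examples}\label{sec:5}

Consider mean--variance customers with $\gamma=1$, $\xi=0$ and $m=1$. By \eqref{eq:MV}, the contract with premium $p=1/2$ solves
\[
(1+y)\ln(y/l)-(y-l)=\ln2 .
\]
The table shows the share of a claim that it covers. The last row gives the expected loss $\lambda y$ at which a customer whose claims all have size $y$ selects it. By \eqref{eq:two}, this occurs when $\lambda l(y)=1/2$.
\begin{center}
\begin{tabular}{lcccc}
\hline
Claim size $y$ & $0.1$ & $1$ & $10$ & $100$\\
\hline
Share covered, $l(y)/y$ & $0.509$ & $0.570$ & $0.744$ & $0.896$\\
Expected loss of the buyer, $\lambda y$ & $0.982$ & $0.877$ & $0.672$ & $0.558$\\
\hline
\end{tabular}
\end{center}
The contract resembles a quota share for small claims and covers a growing share of large ones. The four buyers have different expected losses, yet each has expected indemnity $1/2$. They are pooled without any cross-subsidy.

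In Model U with $u=\ln$ and $x_L>0$, equation \eqref{eq:U} gives
\[
x_t(y)=\frac{w-y}{1-\dfrac{y-m}{w-m}\,e^{-(w-y)t}},\qquad t\in[0,\infty].
\]
The family runs from full insurance at price $m$ to no insurance. Any customer with mean loss at most $m$ who maximizes $\mathbb E[\ln x_t(Y)]$ over $t$ obtains $\mathbb E[x_t(Y)]=w-\mathbb E[Y]$.

\section{Conclusion}\label{sec:6}

When customers share a risk attitude and insurers can shape the indemnity freely, the Rothschild--Stiglitz outcome needs no ranking of risks. The best truthful solvent menu applies the expected-value principle to every customer's true distribution. Under Assumption~\ref{ass} and full support, it is the essentially unique competitive equilibrium in the sense of Definition~\ref{def:eq}. When only a bound on the full-information premium is known, one scalar differential equation generates all its contracts.

Several questions remain open. We have not solved the monopolist's problem on general type sets, or determined for which populations the optimal menu resists all profitable entry. With hidden risk aversion, Theorem~\ref{thm:attitude} gives the best solvent menu, but equilibria with cross-subsidies remain to be characterized. Contracts that use the claim history are also outside our analysis.

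\end{document}
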